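# The Actual Iterates of Asynchronous and Inexact Dual Decomposition: A Tight Error Law Under Random Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for dual decomposition with delayed prices and inexact subproblem solutions usually concern a running average of the agents' decisions. A system in operation carries the decisions themselves. This paper determines how well one common price can control them. Consider $N$ agents with compact, possibly nonconvex local problems, $m$ coupling constraints, and a compact convex set of prices. Agents act one at a time, in random order and at comparable rates. Their prices are up to $\tau$ activations old, and their solver errors are adversarial with total tolerance $\varepsilon$. The error of the current allocation is its cost above the dual optimum plus its penalized constraint violation. We prove that the best worst-case value of the expected long-run mean of this error is

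$$\Theta\big(\varepsilon+\omega\min\{N,\;m(\tau+1)\}\big),$$

where $\omega$ bounds the price-weighted size of one agent's move. A deterministic variable-metric price rule attains this order after $\mathcal O(N\log N)$ activations. If the order is adversarial, with every agent acting once in $3N$ slots, the error can be $\Omega(N^{1/3})$ even with exact responses and no delay. In that setting a second rule eventually keeps it at $\mathcal O(N^{3/4})$ in every slot, for agents and price sets of bounded Euclidean size.

**Index Terms.** Dual decomposition, asynchronous algorithm, inexact algorithm, primal recovery, lower bound, multi-agent system.

## I. Introduction

### A. Background

In dual decomposition, a coordinator prices the shared resources of a multi-agent system (MAS), and each agent minimizes its own priced cost. Su, Wang, Cao, Jia, and Liu [1] analyzed this scheme when messages are late and local problems are solved only to a tolerance. They proved that the running average of the decisions becomes feasible and nearly optimal. They also observed that the prices need not converge.

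In flow control or demand response, however, each agent implements its latest decision. A link that is alternately overloaded and idle can be feasible on average and still be unusable. If decisions are discrete, their average cannot be implemented at all. We therefore ask how small any price rule can keep the error of the *actual* allocation, and how this limit depends on delay and inexactness.

### B. Related Works

*1) Asynchrony and inexactness.* Convergence with exact solutions and bounded delays goes back to [2], and randomly activated agents are treated in [3]. For strongly convex costs and exact solutions, rates for the unaveraged decisions are known [4]. With inexact solutions or without strong convexity, the standard primal guarantees use averaging [1], [5]–[7]. Attraction regions under estimation errors are studied in [8].

*2) Recovery of an implementable allocation.* The Shapley–Folkman lemma shows that some allocation has an error of the order of $m$ agents' moves, whatever $N$ is [9], [10]. Decentralized integer programming exploits this by tightening constraints [11], [12]. Other algorithms select among stored responses by randomization or Carathéodory reduction [13]–[15]. These methods compute a final solution. They do not regulate agents that keep responding with fresh errors.

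*3) Coordination by prices alone.* Hsu et al. [16] showed that ties at equilibrium prices can cause excess demand of order $N$, and removed it for generic matroid-based valuations. Cohen-Addad et al. [17] showed that changing prices between arrivals overcomes ties in matching markets with known valuations. We assume neither genericity nor a special cost structure, and our coordinator never sees a cost.

*4) Techniques.* Our price step is a proximal multiplier step [18]. The log-determinant potential is borrowed from second-order online learning [19]. The contrast between adversarial and random arrivals, and the use of covariance to exploit it, appear in online vector balancing [20], [21]. The new ingredient is a metric built from the scatter of the agents around their own averages. The duality gap bounds the price correction in this metric, which in turn bounds the gap (Lemma 4).

### C. Contributions

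All results assume compact local sets and a compact convex price set.

1. **An upper bound independent of the population.** Under random clocks with comparable rates, the expected time mean of the instantaneous error is $\mathcal O(\varepsilon+m(\tau+1)\omega)$ (Theorem 6). Errors at different times cannot cancel in this measure. Neither convexity nor knowledge of $\varepsilon$ is needed.

2. **A matching lower bound.** No price rule improves on the order $\varepsilon+\omega\min\{N,m(\tau+1)\}$, even if it knows the problem (Theorem 9). For positive tolerances, the hard problems are strongly convex quadratic programs of the class in [1]. Thus delay multiplies the Shapley–Folkman scale $m\omega$, while inexactness only adds to it. Synchronous responses force an error of order $N\omega$ on the same problems, so asynchrony is what makes a small error possible.

3. **The role of randomness.** If only the intervals between activations are bounded, no bound independent of $N$ exists (Theorem 10). A deterministic bound still holds in every slot after a transient (Theorem 8). It is sublinear in $N$ when the intervals are $\mathcal O(N)$, $\tau=o(N)$, and the individual tolerances tend to zero. These two results do not match.

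### D. Organization

Section II defines the problem and the error. Section III gives the model and the algorithm. Section IV proves the upper bounds, and Section V gives the examples behind the lower bounds. Section VI concludes.

*Notations:* The Euclidean norm is $|\cdot|$, and $\|u\|_M^2=u^TMu$. The semidefinite order is $\preceq$. Euclidean projection onto $\Lambda$ is $[\cdot]_\Lambda$, and $\Lambda-\Lambda$ is the set of differences of points of $\Lambda$. Numerical constants are not optimized.

## II. Dual Decomposition in MASs

### A. Primal Problem

Consider

$$\min_x\ F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i\in\mathcal X_i,\qquad r(x):=\sum_{i=1}^N A_ix_i-b\le0, \tag{1}$$

where $b\in\mathbb R^m$.

*Assumption A1:* Each $\mathcal X_i$ is nonempty and compact, and each $f_i$ is continuous. Prices lie in a compact convex set $\Lambda\subset\mathbb R^m_+$ with nonempty interior. A known number $\omega>0$ satisfies

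$$|\langle\lambda-\mu,A_i(x_i-x_i')\rangle|\le\omega\qquad\forall i,\ \ \lambda,\mu\in\Lambda,\ \ x_i,x_i'\in\mathcal X_i. \tag{2}$$

### B. Dual Decomposition

Define

$$\mathcal L_i(x_i;\lambda)=f_i(x_i)+\langle\lambda,A_ix_i\rangle,\qquad \mathcal L(x;\lambda)=F(x)+\langle\lambda,r(x)\rangle,$$

$$D(\lambda)=\min_{x\in\prod_i\mathcal X_i}\mathcal L(x;\lambda),\qquad D^*=\max_{\lambda\in\Lambda}D(\lambda),\qquad P(x)=\max_{\lambda\in\Lambda}\mathcal L(x;\lambda).$$

The *error* of an allocation is $\operatorname{err}(x)=P(x)-D^*\ge0$. The next lemma shows that it controls the usual performance measures.

**Lemma 1.** Let $\|\cdot\|$ be any norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and let $d>0$ bound the diameters of the sets $A_i\mathcal X_i$. Suppose $D$ has a maximizer $\lambda^*$ over $\mathbb R^m_+$ with $\|\lambda^*\|_*\le R$, where $R>0$. Take $\Lambda=\{\lambda\ge0:\|\lambda\|_*\le2R\}$, and put $\operatorname{viol}(x)=\min_{u\ge0}\|r(x)+u\|$. Then (2) holds with $\omega=4Rd$, and

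$$R\operatorname{viol}(x)\le\operatorname{err}(x),\qquad |F(x)-D^*|\le\operatorname{err}(x).$$

If the sets $\mathcal X_i$ are convex, $F$ is $c$-strongly convex, and Slater's condition holds, then $D^*$ is the optimal value of (1). In that case the solution $x^*$ satisfies $\frac c2|x-x^*|^2\le\operatorname{err}(x)$.

*Proof.* The value of $\omega$ follows from the definition of the dual norm. The minimax theorem gives $P(x)=F(x)+2R\operatorname{viol}(x)$. Also $D^*\le\mathcal L(x;\lambda^*)\le F(x)+R\operatorname{viol}(x)$. These relations give both displayed bounds. In the convex case $x^*$ minimizes $\mathcal L(\cdot;\lambda^*)$, so $\frac c2|x-x^*|^2\le\mathcal L(x;\lambda^*)-D^*\le\operatorname{err}(x)$. ∎

### C. Basic Properties

Define the local gaps and their sum by

$$g_i(x_i;\lambda)=\mathcal L_i(x_i;\lambda)-\min_{\mathcal X_i}\mathcal L_i(\cdot;\lambda)\ge0,\qquad g(x;\lambda)=\sum_i g_i(x_i;\lambda)=\mathcal L(x;\lambda)-D(\lambda).$$

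**Lemma 2.** For all allocations $x,x'$ and all $\lambda,\mu\in\Lambda$,

$$\sum_i|\langle\lambda-\mu,A_i(x_i-x_i')\rangle|\le2[P(x)-D(\lambda)]+2[P(x')-D(\mu)].$$

*Proof.* The $i$th inner product equals

$$g_i(x_i;\lambda)+g_i(x_i';\mu)-g_i(x_i;\mu)-g_i(x_i';\lambda).$$

Its absolute value is at most the sum of these four gaps. Sum over $i$ and use $\mathcal L\le P$. ∎

## III. Asynchronous and Inexact Algorithm

### A. Asynchrony

Time is counted in activations, called slots. Let $x^k$ be the allocation at the start of slot $k\ge0$. The coordinator forms a price $\lambda^k\in\Lambda$ from the consumptions $A_ix_i^l$, $l\le k$. One agent $i_k$ then revises its decision, and all others keep theirs.

*Assumption A2:* Agent $i_k$ uses the price $\lambda^{k-\delta_k}$, where $0\le\delta_k\le\min\{\tau,k\}$.

Thus $\tau$ bounds the round trip. If reports carry slot labels and each direction takes at most $k_0$ slots, one can take $\tau=2k_0$.

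*Assumption A3:* There are known constants $\nu>0$ and $\chi\ge1$ such that, for all $i$ and $k$,

$$\nu\le\Pr\big(i_k=i\mid\text{history up to and including }\lambda^k\big)\le\chi\nu.$$

Necessarily $1/(\chi N)\le\nu\le1/N$. Independent Poisson clocks whose rates differ by at most a factor $\chi$ satisfy A3. The coordinator does not choose who acts.

### B. Inexactness

As in [1], [6], call $x_i\in\mathcal X_i$ an *$\varepsilon_i$-response* to $\lambda$ if $g_i(x_i;\lambda)\le\varepsilon_i$. Put $\varepsilon=\sum_i\varepsilon_i$.

*Assumption A4:* Every revision by agent $i$ is an $\varepsilon_i$-response to the price it uses. Its initial decision is an $\varepsilon_i$-response to some price in $\Lambda$.

An adversary may choose $\delta_k$ and the response after seeing the history and $i_k$.

**Lemma 3.** Suppose A1 and A4 hold. For all $k,j\ge0$ and $\mu\in\Lambda$,

$$g(x^k;\mu)\le\varepsilon+N\omega,\qquad \operatorname{err}(x^k)\le\varepsilon+N\omega,\qquad P(x^{k+j})\le P(x^k)+\varepsilon+j\omega.$$

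*Proof.* If $x_i$ is an $\varepsilon_i$-response to any price in $\Lambda$, then (2) gives $\mathcal L_i(x_i;\mu)-\mathcal L_i(x_i';\mu)\le\varepsilon_i+\omega$ for all $x_i'\in\mathcal X_i$. Summing over all agents gives the first two bounds. Summing over the at most $j$ agents that moved gives the third. ∎

### C. Variable-Metric Price Rule

The set $\Lambda-\Lambda$ is a symmetric convex body. By John's theorem [22], there is a matrix $J\succ0$ with

$$\{u:\|u\|_J^2\le1\}\subset\Lambda-\Lambda\subset\{u:\|u\|_J^2\le m\}. \tag{3}$$

For example, $J=R^{-2}I$ works for $\Lambda=[0,R]^m$. Set

$$s=2\tau+1,\qquad \beta=\frac{s\nu}{16},\qquad \kappa=\frac1{50\chi},\qquad Q=s\omega J.$$

We assume $ms\le N$, so that $\beta\le1/16$. Otherwise Lemma 3 already gives the optimal order for every price rule.

Round $t$ consists of slots $ts,\dots,ts+s-1$. Write $w^t=x^{ts}$ and $y_i^t=A_iw_i^t$.

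> **Algorithm 1: Variable-Metric Dual Decomposition**
>
> **Input:** $\bar y_i^0=y_i^0$ and $\bar p^0\in\arg\max_{p\in\Lambda}\langle p,r(w^0)\rangle$.
>
> **S1 (Updating the metric):** With $v_i^t=y_i^t-\bar y_i^t$, set
> $$M_t=Q+\frac\kappa\omega\sum_i v_i^t(v_i^t)^T.$$
>
> **S2 (Updating the price):** In every slot $k$ of round $t$, post $\lambda^k=p^t$, where
> $$p^t=\arg\max_{p\in\Lambda}\Big\{\langle p,r(w^t)\rangle-\tfrac12\|p-\bar p^t\|_{M_t}^2\Big\}.$$
>
> **S3 (Updating the references):** Set
> $$\bar y_i^{t+1}=(1-\beta)\bar y_i^t+\beta y_i^t,\qquad \bar p^{t+1}=(1-\beta)\bar p^t+\beta p^t.$$

The averages in S3 stay inside the coordinator. Agents solve their ordinary subproblems and implement the results.

## IV. Main Result

Define

$$\Omega=ms\omega,\qquad q^t=p^t-\bar p^t,\qquad G_t=P(w^t)-D(p^t).$$

Let $\bar G_0=G_0$ and $\bar G_{t+1}=(1-\beta)\bar G_t+\beta G_t$. The initialization gives $p^0=\bar p^0$, and hence $G_0=g(w^0;p^0)\le\varepsilon+N\omega$. For each $t$ there are therefore convex weights $a_l$ such that

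$$(\bar y^t,\bar p^t,\bar G_t)=\sum_{l\le t}a_l\,(y^l,p^l,G_l). \tag{4}$$

By (2)–(4), every $u\in\Lambda-\Lambda$ satisfies

$$|\langle u,v_i^t\rangle|\le\omega,\qquad \|u\|_Q^2\le\Omega,\qquad\text{and also}\quad \frac\kappa\omega v_i^t(v_i^t)^T\preceq\frac\kappa sQ. \tag{5}$$

### A. Bound of the Duality Gap

Responses reduce the local gaps $g_i$. We first show that these gaps control the full gap, which includes the constraint violation.

**Lemma 4.** In Algorithm 1, let $Z_t=\Omega+2\kappa(G_t+\bar G_t)$. Then

$$\|q^t\|_{M_t}^2\le Z_t,\qquad G_t\le g(w^t;p^t)+Z_t.$$

*Proof.* By (4) and Lemma 2,

$$
\begin{aligned}
\sum_i|\langle q^t,v_i^t\rangle|
&\le\sum_{l,l'}a_la_{l'}\sum_i|\langle p^t-p^{l'},y_i^t-y_i^l\rangle|\\
&\le2G_t+2\sum_{l,l'}a_la_{l'}\big[P(w^l)-D(p^{l'})\big]=2G_t+2\bar G_t.
\end{aligned}
$$

Together with (5), this gives, for all $u\in\Lambda-\Lambda$,

$$\langle u,M_tq^t\rangle\le\Omega+\kappa\sum_i|\langle q^t,v_i^t\rangle|\le Z_t.$$

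Taking $u=q^t$ proves the first claim. The optimality condition of S2 is

$$\langle\mu-p^t,r(w^t)\rangle\le\langle\mu-p^t,M_tq^t\rangle\qquad\forall\mu\in\Lambda. \tag{6}$$

Maximizing over $\mu$ yields $P(w^t)-\mathcal L(w^t;p^t)\le Z_t$, which is the second claim. ∎

### B. Bound of the Potential Drift

Let $\sigma^t=p^{t+1}-p^t$ and $\sigma^{-1}=0$. Define

$$\Phi_t=\mathcal L(w^t;p^t)-\tfrac12\|q^t\|_{M_t}^2-D^*,\qquad \Sigma_t=\tfrac17\|\sigma^{t-1}\|_{M_t}^2,\qquad \ell_t=\log\frac{\det M_t}{\det Q},$$

$$V_t=\Phi_t+\Sigma_t+2\bar G_t-\frac{16s\omega}\kappa\,\ell_t.$$

Write $\mathbb E_t$ for expectation given the history at the start of round $t$.

**Lemma 5.** Suppose A1–A4 hold and $ms\le N$. With $\Gamma=16\chi\varepsilon+35000\chi^2\Omega$,

$$\mathbb E_tV_{t+1}\le V_t-\beta\,(2G_t+\bar G_t+\Sigma_t)+\beta\Gamma. \tag{7}$$

*Proof.* We omit the index $t$ and mark round $t+1$ by a prime. Let $\mathcal S$ be the set of agents activated in round $t$, so $|\mathcal S|\le s$. Let $\mathcal S_*\subset\mathcal S$ contain those activated in its last $\tau+1$ slots. Put $\rho=1-\beta$, $\Delta_i=y_i'-y_i$, and $\Delta=\sum_i\Delta_i$. Step S3 gives

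$$v_i'=\rho v_i+\Delta_i,\qquad q'=\rho q+\sigma.$$

Split the metric as follows:

$$U^-=\frac\kappa\omega\sum_{i\in\mathcal S}v_iv_i^T,\qquad U^+=\frac\kappa\omega\sum_{i\in\mathcal S}v_i'(v_i')^T,\qquad H=M-U^-.$$

Then $M'=Q+\rho^2(H-Q)+U^+$. By (5), $U^\pm\preceq\kappa Q\preceq\kappa H$. Hence

$$H\preceq M\preceq(1+\kappa)H,\qquad \rho^2(H+U^+)\preceq M'\preceq H+U^+\preceq(1+\kappa)H. \tag{8}$$

*a) Responses.* By A2, the last response of an agent in $\mathcal S_*$ is to $p^t$. The last response of any other agent in $\mathcal S$ is to $p^t$ or $p^{t-1}$. Let $\tilde\Delta$ be the sum of $\Delta_i$ over the agents whose last response used a price from round $t-1$. By A4,

$$\mathcal L(w';p)-\mathcal L(w;p)\le Y+\langle\sigma^{t-1},\tilde\Delta\rangle,\qquad Y:=\sum_{i\in\mathcal S}\varepsilon_i-\sum_{i\in\mathcal S_*}g_i(w_i;p).$$

Also $\mathcal L(w';p')-\mathcal L(w';p)=\langle\sigma,r(w)+\Delta\rangle$. Use (6) with $\mu=p'$, and use $M'\succeq\rho^2H$. This gives

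$$\Phi'-\Phi\le Y+\langle\sigma^{t-1},\tilde\Delta\rangle+\langle\sigma,\Delta\rangle+\Xi, \tag{9}$$

where $\Xi=\langle\sigma,Mq\rangle+\frac12\|q\|_M^2-\frac{\rho^2}2\|\sigma+\rho q\|_H^2$.

*b) Price movement.* Expanding and applying Young's inequality,

$$
\begin{aligned}
\Xi&=-\tfrac{\rho^2}2\|\sigma\|_H^2+(1-\rho^3)\langle\sigma,Hq\rangle+\tfrac{1-\rho^4}2\|q\|_H^2+\langle\sigma,U^-q\rangle+\tfrac12\|q\|_{U^-}^2\\
&\le-\tfrac{1-5\beta-\kappa}2\|\sigma\|_H^2+4\beta\|q\|_M^2+\|q\|_{U^-}^2\\
&\le-\tfrac18\|\sigma\|_M^2-\Sigma'+4\beta\|q\|_M^2+\|q\|_{U^-}^2.
\end{aligned}
$$

The last step uses (8) and $(\frac18+\frac17)(1+\kappa)\le\frac5{16}\le\frac{1-5\beta-\kappa}2$, which holds because $\beta,\kappa\le1/16$.

Let $\theta^\pm=\operatorname{tr}(M^{-1}U^\pm)$. Both $\|\Delta\|_{M^{-1}}^2$ and $\|\tilde\Delta\|_{M^{-1}}^2$ are at most

$$s\sum_{i\in\mathcal S}\|v_i'-\rho v_i\|_{M^{-1}}^2\le\frac{2s\omega}\kappa(\theta^++\theta^-).$$

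Apply $\langle u,v\rangle\le\frac18\|u\|_M^2+2\|v\|_{M^{-1}}^2$ to the two inner products in (9). We obtain

$$\Phi'+\Sigma'\le\Phi+\tfrac78\Sigma+Y+4\beta\|q\|_M^2+\|q\|_{U^-}^2+\frac{8s\omega}\kappa(\theta^++\theta^-). \tag{10}$$

*c) New responses.* The adversary influences $\theta^+$, but a large value forces the determinant to grow. Concavity of $\log\det$ and (8) give

$$\log\frac{\det(H+U^+)}{\det H}\ge\operatorname{tr}\big((H+U^+)^{-1}U^+\big)\ge\frac{\theta^+}2,$$

$$\log\frac{\det M}{\det H}\le\operatorname{tr}(H^{-1}U^-)\le2\theta^-.$$

Since $\log\rho^2\ge-5\beta/2$, it follows that $\ell'-\ell\ge\theta^+/2-2\theta^--5\beta m/2$. Equivalently,

$$\theta^++\theta^-\le2(\ell'-\ell)+5(\theta^-+\beta m). \tag{11}$$

*d) Expectation.* By A3 and $s\nu\le1$, conditionally on the history,

$$\Pr(i\in\mathcal S)\le16\chi\beta,\qquad \Pr(i\in\mathcal S_*)\ge1-e^{-s\nu/2}\ge\frac{s\nu}3\ge5\beta.$$

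The quantities $v_i$, $q$, $M$, and $g_i(w_i;p)$ are fixed by that history. Therefore

$$\mathbb E_tU^-\preceq16\chi\beta M,\qquad \mathbb E_t\theta^-\le16\chi\beta m,\qquad \mathbb E_tY\le16\chi\beta\varepsilon-5\beta g(w;p).$$

Insert (11) into (10), take expectations, and use both parts of Lemma 4:

$$\mathbb E_tV'-V\le-\frac\Sigma8+\beta\Big[-5G+25\chi Z+16\chi\varepsilon+\frac{680\chi\Omega}\kappa+2(G-\bar G)\Big].$$

The choice of $\kappa$ gives $25\chi Z=25\chi\Omega+G+\bar G$ and $680\chi/\kappa=34000\chi^2$. Since $\beta\le1/8$, (7) follows. ∎

### C. Convergence Analysis

**Theorem 6.** Suppose A1–A4 hold and $m(2\tau+1)\le N$. Let

$$L_N=\log\Big(e+\frac N{m(2\tau+1)}\Big),\qquad K_0=\frac{33L_N}\nu\le33\chi NL_N.$$

There is an absolute constant $C$ such that, for all integers $k_1,K\ge K_0$, Algorithm 1 satisfies

$$\frac1K\sum_{k=k_1}^{k_1+K-1}\mathbb E\big[\operatorname{err}(x^k)+D^*-D(\lambda^k)\big]\le C\big(\chi\varepsilon+\chi^2m(\tau+1)\omega\big). \tag{12}$$

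*Proof.* We first bound $V_t$ from both sides. Clearly $\Phi_t\le G_t$. Comparing $p^t$ with $\bar p^t$ in S2, and using (4) and the concavity of $D$, gives

$$\Phi_t\ge D(\bar p^t)-D^*\ge-\bar G_t.$$

Each rank-one term in (5) contributes at most $\kappa/s$ to $\operatorname{tr}(Q^{-1}M_t)$, so this trace is at most $m+\kappa N/s$. The arithmetic–geometric mean inequality then gives $0\le\ell_t\le mL_N$. Consequently,

$$-\Gamma L_N\le V_t\le G_t+\Sigma_t+2\bar G_t. \tag{13}$$

By (7) and the upper bound in (13),

$$\mathbb EV_{t+1}\le(1-\beta/2)\,\mathbb EV_t+\beta\Gamma.$$

Since $V_0\le3(\varepsilon+N\omega)$, every $t\ge2L_N/\beta$ satisfies

$$\mathbb EV_t\le3\varepsilon+3\Omega+2\Gamma\le3\Gamma.$$

Sum (7) over $n\ge L_N/\beta$ rounds starting at such a $t$. The lower bound in (13) gives

$$\frac1n\sum_{l=t}^{t+n-1}\mathbb EG_l\le\frac{3\Gamma+\Gamma L_N+n\beta\Gamma}{2n\beta}\le3\Gamma. \tag{14}$$

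The window in (12) starts in round $\lfloor k_1/s\rfloor\ge2L_N/\beta$. It meets $n$ rounds, where $L_N/\beta\le K/s\le n\le2K/s$. For a slot $k$ in round $l$, Lemma 3 gives

$$P(x^k)-D(\lambda^k)\le G_l+\varepsilon+s\omega.$$

By (14), the left side of (12) is at most $6\Gamma+\varepsilon+s\omega$. ∎

**Corollary 7.** Under the assumptions of Theorem 6, choose $\Lambda$ and $\omega=4Rd$ as in Lemma 1, with $R$ large enough that also $R\ge\varepsilon/(m(\tau+1)d)$. Let $k$ be drawn uniformly from the window in (12). Then

$$\mathbb E\operatorname{viol}(x^k)=\mathcal O\big(\chi^2m(\tau+1)d\big),\qquad \mathbb E|F(x^k)-D^*|=\mathcal O\big(\chi^2m(\tau+1)Rd\big).$$

In the strongly convex case of Lemma 1, $c\,\mathbb E|x^k-x^*|^2$ obeys the second bound as well.

*Proof.* Combine Lemma 1 and Theorem 6. ∎

**Remark 1.** *(Interpretation)* With a large enough price range, the mean violation is that of $\mathcal O(m(\tau+1))$ agents, in any chosen norm and for any tolerance. Inexactness then affects only the cost. Note that $\tau$ counts activations of the whole population. The gain is large when far fewer than $N/m$ agents act during one round trip.

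### D. Arbitrary Activation Order

We now replace A3 by a deterministic condition of the kind used in [1], [2].

*Assumption A3′:* Every agent acts at least once in any $T$ consecutive slots, where $T>\tau$. The choice of $i_k$ may depend on the history, including $\lambda^k$.

In this subsection, $R$ is the Euclidean diameter of $\Lambda$, and $d>0$ bounds the Euclidean diameters of the sets $A_i\mathcal X_i$. We take $\omega=Rd$. Let $\bar\varepsilon\ge\max_i\varepsilon_i$ be known, put $h=\tau+1$, and set

$$B=\omega N^{1/2}(Th)^{1/4}+(N\omega)^{2/3}(T\bar\varepsilon)^{1/3},\qquad \alpha=\frac{R^2}B,\qquad \eta=32\sqrt{\alpha T(\bar\varepsilon+\alpha d^2h)}.$$

Fix $\mu_0\in\Lambda$ and define

$$W(r)=\max_{p\in\Lambda}\Big\{\langle p,r\rangle-\frac{|p-\mu_0|^2}{2\alpha}\Big\}.$$

This function is convex, and its gradient $\nabla W(r)=[\mu_0+\alpha r]_\Lambda$ is $\alpha$-Lipschitz. Write $r^k=r(x^k)$.

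> **Algorithm 2: Anchored Dual Decomposition**
>
> **Input:** The first phase starts at slot $0$ with anchor $a=r^0$.
>
> **S1 (Testing the phase):** At slot $k$, compute
> $$\Theta_k=|\nabla W(2r^k-a)-\nabla W(r^k)|+|\nabla W(r^k)-\nabla W(a)|.$$
> If $\Theta_k\ge\eta$, the phase is *interrupted*. Otherwise, if it has lasted $2T$ slots, it is *completed*. In either case, start a new phase with $a=r^k$.
>
> **S2 (Updating the price):** Post $\lambda^k=\nabla W(2r^k-a)$.

**Theorem 8.** Suppose A1, A2, A3′, and A4 hold. Algorithm 2 satisfies

$$\operatorname{err}(x^k)\le\varepsilon+385B\qquad\text{for every }k\ge3T+N^2.$$

For $T=\mathcal O(N)$ and $\bar\varepsilon=0$, this is $\mathcal O\big(\omega N^{3/4}(\tau+1)^{1/4}\big)$ in every dimension $m$.

*Proof.* By Lemma 3, we may assume $B\le N\omega$. Put

$$\Psi_k=F(x^k)+W(r^k)-D^*,\qquad \gamma=\frac{\eta^2}{16\alpha}=64T(\bar\varepsilon+\alpha d^2h).$$

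Then $\Psi_k\le\operatorname{err}(x^k)\le\Psi_k+B/2$.

Since $\Theta_k\le2\alpha|r^k-a|$ and $\eta\ge32\alpha dh$, every phase lasts at least $h$ slots. Consecutive prices differ by at most $2\alpha d$ within a phase, and by at most $\alpha d+\eta$ when a new phase starts. Hence $|\lambda^k-\lambda^{k-\delta_k}|\le2\alpha d\tau$, with an additional $\eta$ only in the first $\tau$ slots of a phase.

Fix a phase with anchor $a$. For its states, including the terminal one, define

$$I_k=\tfrac12W(2r^k-a)+\tfrac12W(a)-W(r^k).$$

A convex function with an $\alpha$-Lipschitz gradient satisfies [23, Thm. 2.1.5]

$$W(u)-W(r)-\langle\nabla W(r),u-r\rangle\ge\frac{|\nabla W(u)-\nabla W(r)|^2}{2\alpha}.$$

Applying this at $r=r^k$ with $u=a$ and $u=2r^k-a$ gives $I_k\ge\Theta_k^2/(8\alpha)$, where $\Theta_k$ is evaluated with the anchor $a$.

The function $r\mapsto\frac12W(2r-a)$ has a $2\alpha$-Lipschitz gradient, which equals $\lambda^k$ at $r^k$. By A4, one slot therefore increases $\Psi_k+I_k$ by at most

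$$\bar\varepsilon+d\,|\lambda^k-\lambda^{k-\delta_k}|+\alpha d^2.$$

Over a phase these bounds sum to at most

$$2T(\bar\varepsilon+2\alpha d^2h)+\tau d\eta\le\frac\gamma{16}+\frac\gamma2\le\gamma.$$

At the start of the phase $I_k=0$. Thus $\Psi_k$ never exceeds its starting value by more than $\gamma$. An interrupted phase ends with $I_k\ge2\gamma$, so it lowers $\Psi$ by at least $\gamma$.

Suppose a phase is completed at slot $k$. Every agent acted in its last $T$ slots and used a price from this phase. That price is within $\eta$ of $\nabla W(a)$, hence within $2\eta$ of $p=\nabla W(r^k)$. Therefore

$$\Psi_k\le\mathcal L(x^k;p)-D^*\le g(x^k;p)\le\varepsilon+2Nd\eta.$$

After the first completed phase, every phase starts at or below this level. From then on,

$$\operatorname{err}(x^k)\le\varepsilon+2Nd\eta+\gamma+B/2.$$

The definition of $B$ gives

$$Nd\eta\le32\Big(N\omega\sqrt{T\bar\varepsilon/B}+N\omega^2\sqrt{Th}/B\Big)\le64B,$$

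and hence $\gamma\le256B^3/(N\omega)^2\le256B$. This proves the error bound.

Finally, $-B/2\le\Psi_k\le\varepsilon+N\omega$, so at most $(\varepsilon+2N\omega)/\gamma$ interrupted phases precede the first completed one. We have $\varepsilon\le T\bar\varepsilon\le\gamma/64$ and $\gamma\ge64T\omega^2/B\ge64T\omega/N$. The first completed phase therefore ends by slot $3T+N^2$. ∎

## V. Worst-Case Examples

The following bounds hold for every price rule, including randomized rules that know the problem.

### A. Optimality Under Random Clocks

**Theorem 9.** There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $m\ge1$, $\tau\ge0$, $\omega>0$, and $\varepsilon_i\ge0$ be given. There are a problem, delays, and responses satisfying A1–A4 with $\chi=1$ such that every price rule has

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\operatorname{err}(x^k)\ge\frac\varepsilon2+c_0\,\omega\min\{N,m(\tau+1)\}.$$

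The problem is convex and satisfies Slater's condition. Each $f_i$ is quadratic and $\varepsilon_i$-strongly convex.

*Proof.* *a) The problem.* Put

$$n=\min\{m,N-1\},\qquad R=\frac\omega4,\qquad \Lambda=[0,2R]^m,\qquad \bar b=\Big\lfloor\frac N{n+1}\Big\rfloor-\frac12.$$

Agent $i$ chooses $\zeta_i\in[-1,1]$ and a point $\xi_i$ of the simplex in $\mathbb R^n$ with vertices $e_0=0,e_1,\dots,e_n$. The first $n$ coupling constraints are $\sum_i\xi_i\le\bar b\mathbf 1$. Any remaining ones read $0\le1$, and we omit their coordinates. With $\xi^\circ=(\bar b/N)\mathbf 1$, let

$$f_i(\xi_i,\zeta_i)=-R\,\mathbf 1^T\xi_i+\frac{\varepsilon_i}2\big(|\xi_i-\xi^\circ|^2+\zeta_i^2\big).$$

Condition (2) holds, and the choices $(\xi^\circ/2,0)$ form a Slater point.

To a price $\lambda$, every agent responds with $(e_j,1)$, where $j$ is the smallest index minimizing $\langle\lambda-R\mathbf 1,e_j\rangle$. This is an $\varepsilon_i$-response because $|e_j-\xi^\circ|\le1$. Initial decisions have the same form. Activations are independent and uniform. Time is split into blocks of $h=\tau+1$ slots, and all agents acting in a block use the price of its first slot.

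For this problem, $P(x)$ equals $-Rn\bar b+R\|r(x)\|_1$ plus the quadratic terms. Evaluating at $(\xi^\circ,0)$ shows that $D^*\le-Rn\bar b$. With $\varrho_k=\|r(x^k)\|_1$, we get

$$\operatorname{err}(x^k)\ge\varepsilon/2+R\varrho_k. \tag{15}$$

*b) Occupancies.* Let $N_j(k)$ count the agents at $e_j$. Set $b_j=\bar b$ for $j\ge1$ and $b_0=N-n\bar b$. Then

$$b_j\ge\frac N{4(n+1)},\qquad \sum_{j=0}^n|N_j(k)-b_j|\le2\varrho_k,\qquad \varrho_k\ge\frac n2\ge\frac{n+1}4. \tag{16}$$

The last bound holds because $\bar b$ is a half-integer.

Group the blocks into frames of $\lfloor(n+1)/2\rfloor$ blocks. Let $L$ be half the number of slots in a frame, rounded up, so $L\ge nh/4$. For at least half of the slots $k$ in each frame, the slots $k,\dots,k+L-1$ lie in that frame. Fix such a $k$. During these slots, a random set $\mathcal U$ of at least $(n+1)/2$ vertices is never chosen.

Let $Y_j$ count the agents that are at $e_j$ at time $k$ and act during these slots. Put $\phi=1-(1-1/N)^L$. Given the history at time $k$, the variable $Y_j$ has mean $\phi N_j(k)$. Its variance is at most its mean, because the activation indicators are negatively correlated. For $j\in\mathcal U$ we have $N_j(k+L)=N_j(k)-Y_j$. Hence (16) gives

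$$2\varrho_k+2\varrho_{k+L}\ge\sum_{j\in\mathcal U}Y_j\ge\frac{\phi N}8-2\varrho_k-\sum_{j=0}^n|Y_j-\phi N_j(k)|.$$

By Cauchy–Schwarz, the conditional mean of the last sum is at most

$$\sqrt{(n+1)\phi N}\le\frac{\phi N}{16}+4(n+1)\le\frac{\phi N}{16}+16\varrho_k.$$

It follows that

$$20\,\mathbb E\varrho_k+2\,\mathbb E\varrho_{k+L}\ge\frac{\phi N}{16}\ge\frac{\min\{L,N\}}{32}\ge\frac{\min\{mh,N\}}{256}.$$

Sum over these slots $k$ and apply (15). ∎

For bounded $\chi$, Lemma 3 and Theorems 6 and 9 together establish the error law stated in the abstract.

**Remark 2.** *(Synchrony)* If all agents in this example answer the same price at once, they choose the same vertex. Then $\|r(x)\|_1\ge N/8$, and the error is at least $N\omega/32$ in every iteration, whatever the prices are. For this class of problems, the use of averages in [1] is therefore necessary in general.

**Remark 3.** *(Settling Time)* Take $m=1$, $\mathcal X_i=[0,1]$, $A_i=1$, $f_i=-\omega x_i/2$, $b=N$, $\Lambda=[0,\omega]$, and $x^0=0$. Each agent that has not yet acted contributes $\omega/2$ to the error. Under uniform clocks, $\mathbb E\operatorname{err}(x^k)\ge\frac\omega2N(1-1/N)^k$. Adding trivial constraints extends this to any $m$. So the order $NL_N$ of the transient is necessary when $N/(m(\tau+1))$ is large.

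### B. Necessity of Randomness

**Theorem 10.** Let $N\ge3$, $\omega>0$, and $n=\lfloor((N-1)/2)^{1/3}\rfloor$. There is a linear program satisfying A1 with $m=2$ for which the following holds. Against every price rule, an adversary obeying A3′ with $T=3N$, no delay, and exact responses can force

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\operatorname{err}(x^k)\ge\frac{\omega n}{72}.$$

*Proof.* Put $R=\omega/6$, $\Lambda=[0,2R]^2$, and $b=0$. For $j=1,\dots,n$, take $2n^2$ agents of type $j$, with

$$\mathcal X_i=[-1,1],\qquad A_i=a_j:=\big(\cos\tfrac{j\pi}n,\ \sin\tfrac{j\pi}n\big)^T,\qquad f_i(x_i)=-R\,\mathbf 1^Ta_j\,x_i.$$

At least one agent remains. All remaining agents are idle, with $A_i=0$ and $f_i=0$. Here $P(x)=R\|r(x)\|_1$ and $D^*\le0$, so $\operatorname{err}(x)\ge R|r(x)|$.

All responses are chosen in $\{-1,1\}$. Write $\vartheta=\lambda^k-R\mathbf 1$. An agent of type $j$ may switch from $x_i$ to $-x_i$ whenever $x_i\langle\vartheta,a_j\rangle\ge0$. Let $u_j$ be the sum of the decisions of type $j$. It is even, and $r=\sum_ju_ja_j$.

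Use periods of $3N$ slots. The first $N$ slots activate all agents in a fixed order, which ensures A3′. The adversary then performs the two steps below. As soon as $|r|\ge n/4$, it stops and activates an idle agent for the rest of the period.

*Step 1.* While some type has $u_j\ne0$ and $u_j\langle\vartheta,a_j\rangle\ge0$, switch an agent of its majority sign. Each switch lowers $\|u\|_1$ by 2, so this takes at most $n^3$ slots. At the end, all nonzero vectors $u_ja_j$ lie in an open half-plane. Their angles are multiples of $\pi/n$, so they lie in an arc of length $(n-1)\pi/n$. Projecting onto its bisector gives

$$|r|\ge\sin\big(\tfrac\pi{2n}\big)\|u\|_1\ge\|u\|_1/n.$$

If the adversary has not stopped, then $\|u\|_1<n^2/4$.

*Step 2.* We use the orthogonal push of balancing games [20]. Choose $j$ with

$$|\langle r,a_j\rangle|\le|r|\sin\big(\tfrac\pi{2n}\big)<\tfrac12.$$

If $|u_j|<2n^2$, this type has agents of both signs, and one of them may switch at the current price. The switch changes $r$ by $\pm2a_j$ and raises $|r|^2$ by at least 2. Repeat this move. As long as $|r|<n/4$, fewer than $n^2/32$ such switches have occurred. Thus $|u_j|<n^2/4+n^2/16$, and the next switch is available.

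The two steps take at most $n^3+n^2/32+1\le N$ slots. Hence $|r|\ge n/4$ during the last third of every period, which proves the claim. ∎

## VI. Conclusion

Under random clocks with comparable rates, one common price can hold the mean error of the actual allocation at the order $\varepsilon+\omega\min\{N,m(\tau+1)\}$. No price rule does better in the worst case. The upper bound needs no convexity and tolerates adversarial solver errors and delays. Staggered updates help because they let the coordinator correct the errors of some agents through the responses of the next.

Two questions remain open. Theorem 6 bounds a time mean and does not rule out rare large excursions, so a comparable guarantee for every slot is still missing. For adversarial order with $T=3N$, exact responses, and no delay, Theorems 8 and 10 place the optimal exponent of $N$ only between $1/3$ and $3/4$.
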